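# A One-Switch Proof of Optimal Routing in the Social Query Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Social Query Model (SQM) of Banerjee and Basu describes a query passed from node to node in a finite network whose members may answer, forward or ignore it. Their main theorem states that one deterministic routing policy is best for all nodes at once, so that no coalition gains by deviating. We give a short, self-contained proof: choose a deterministic policy with the largest total payoff, and observe that when one node switches neighbors, every payoff changes by a nonnegative multiple of that node's own change. The argument needs no fixed point theorem, contraction estimate or matrix inverse. It covers every SQM, including those in which a query can circulate forever, without the vanishing discount, tie-breaking rule or analysis of trapping sets that standard proofs use in that case. It also shows that every Nash policy is optimal for all nodes.

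## 1. INTRODUCTION

In decentralized search, a query must find a node able to answer it through local forwarding decisions alone [12]. The Social Query Model of Banerjee and Basu [3] studies this problem when nodes differ in expertise and in willingness to respond. Each node wants its own queries answered, but its forwarding choice also affects every query that passes through it. The main theorem of [3] says that these interests do not conflict: a single deterministic policy maximizes every node's probability of a correct answer.

Existing proofs come from the theory of Markov Decision Processes (MDPs). The theorem is announced in [3] for arbitrary SQMs, but the proof there uses Banach's fixed point theorem and assumes that every hop has a positive chance of ending the query. The shortest standard proof, which routes greedily with respect to the optimal payoffs [16], relies on the same assumption. The unrestricted theorem follows from known results on MDPs [2, 15], whose proofs need a further argument for queries that never terminate.

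In this paper, we prove the unrestricted theorem with no such argument. Suppose that one node switches to a new neighbor. Splitting the route of a query at its first visit to that node shows that all payoffs move in the same direction, and that

$$\text{gain from switching once}=(1-\text{return probability})\times\text{gain from switching permanently}.$$

At a deterministic policy of largest total payoff, the right side cannot be positive. Hence no one-time switch helps, and an induction on the number of hops shows that nothing else does. We never divide by the first factor, so it does not matter whether the return probability is 1. The outline is that of policy improvement [9, 4]. Our contribution is to reduce its central step to one subtraction that is valid with or without discounting.

Section 2 recalls the model, and Section 3 states the results. Section 4 compares the proof with earlier ones, Section 5 credits the ideas it uses, and Section 6 concludes. The proofs are in the Appendix and rely on none of the cited results.

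## 2. THE SOCIAL QUERY MODEL

The network has nodes $x_1,\dots,x_n$, and $N_i$ is the nonempty set of indices of the neighbors of $x_i$. (A node with no neighbors may be given one with response rate zero.) We say that a node *holds* a query when it has just initiated or accepted it. The model of [3] has four components:

(i) **Expertise**: A holder $x_i$ answers with probability $e_i\in[0,1]$, which ends the process. Otherwise it forwards the query.

(ii) **Correctness**: An answer from $x_i$ is correct with probability $w_i\in[0,1]$.

(iii) **Response Rate**: A query forwarded from $x_i$ to $x_j$ is accepted with probability $r_{ij}\in[0,1]$, and is otherwise lost.

(iv) **Policy**: Node $x_i$ draws the recipient from a distribution $\pi^i$ on $N_i$. A policy is a list $\Pi=(\pi^1,\dots,\pi^n)$. It is *deterministic* if each $\pi^i$ is a point mass.

All random choices are made afresh at each visit. We also allow, as competitors, *adaptive* policies, in which the distribution of the recipient may depend on the whole route so far. Ordinary policies are a special case.

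The payoff $P_\Pi(i)$ is the probability that a query initiated by $x_i$ eventually receives a correct answer. Write

$$C_i=w_ie_i,\qquad \alpha_{ij}=(1-e_i)r_{ij}\in[0,1].$$

For an ordinary policy, conditioning on the first step gives

$$P_\Pi(i)=C_i+\sum_{j\in N_i}\pi^i_j\,\alpha_{ij}P_\Pi(j). \tag{2.1}$$

The analysis in [3] assumes that $\lambda=\max_{i,j}\alpha_{ij}$ is less than 1 and works with the unique solution of (2.1), which is then the payoff just defined. We allow $\lambda=1$.

## 3. ANALYSIS

We first give the existence theorem and then two consequences of its proof. All statements hold for every SQM of Section 2, and vectors are compared componentwise.

### 3.1 Existence of Optimal Policy

We use the two notions of stability from [3], and count a gain for even one member as an incentive for a group.

**Definition 1** A policy is a *Nash policy* if no node can raise its payoff by changing only its own distribution.

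**Definition 2** A policy is a *social policy* if no set of nodes can raise the payoff of any of its members by jointly changing their distributions.

Let $P^*(i)$ be the supremum of $P_\Pi(i)$ over all adaptive policies. As in [3], define

$$(\mathcal LP)_i=\max_{j\in N_i}\{C_i+\alpha_{ij}P_j\}.$$

The following lemma describes the effect of a single switch.

**Lemma 1** *Let $\Pi$ be a policy with payoff $P$, and let $j\in N_k$. Let $\Pi'$ agree with $\Pi$ except that $x_k$ always chooses $x_j$ as recipient, and put $\Delta=P_{\Pi'}-P$. There are numbers $b_1,\dots,b_n\in[0,1]$, with $b_k=1$, such that*

$$\Delta_i=b_i\Delta_k\quad\text{for all } i, \tag{3.1}$$

$$C_k+\alpha_{kj}P_j-P_k=(1-\alpha_{kj}b_j)\,\Delta_k. \tag{3.2}$$

Here $b_i$ is the probability that a query from $x_i$ reaches $x_k$, so (3.2) is the identity displayed in the Introduction. The other ingredient is a classical upper bound [7, 5], which we also prove.

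**Theorem 1** *If $P\ge0$ and $\mathcal LP\le P$, then $P\ge P^*$. In particular, a payoff vector $P$ with $\mathcal LP\le P$ equals $P^*$.*

Together they give the main theorem.

**Theorem 2** *Among the finitely many deterministic policies, let $\Pi_0$ maximize the total payoff $\sum_iP_\Pi(i)$. Then*

$$\mathcal LP_{\Pi_0}=P_{\Pi_0}=P^*,$$

*and $\Pi_0$ is a social policy.*

Thus deterministic, randomized and adaptive policies have the same optimal payoff, and one deterministic policy attains it at every node. Theorems 1 and 2 contain the theorems with the same numbers in [3].

### 3.2 Reaching the Optimal Policy

The maximality of $\Pi_0$ is used only to show that no node gains by a switch. A Nash policy has this property by definition, so the two notions of stability coincide.

**Corollary 1** *For any policy $\Pi$, deterministic or randomized, the following are equivalent: $\Pi$ is Nash, $\Pi$ is social, and $P_\Pi=P^*$.*

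The lemma also justifies single-switch policy iteration without any assumption on $\lambda$:

1. Start from any deterministic policy, and let $P$ denote the current payoff.
2. While some $k$ and $j\in N_k$ satisfy $C_k+\alpha_{kj}P_j>P_k$, switch $x_k$ to $x_j$ and recompute $P$.

**Corollary 2** *This procedure never lowers any payoff, and it stops at a social policy after finitely many switches.*

We claim no polynomial bound on the number of switches, and we do not revisit the approximation algorithm of [3].

## 4. EXAMPLE AND COMPARISON

A small network shows what a proof for arbitrary SQMs has to handle.

### 4.1 A Network with Two Relays

Take three mutually adjacent nodes with all response rates equal to 1. Let $e_1=e_2=0$, $e_3=1$ and $w_3=\frac12$. Then $P^*=(\frac12,\frac12,\frac12)$.

Every vector $(s,s,\frac12)$ with $\frac12\le s\le1$ is fixed by $\mathcal L$, so $\mathcal L$ is not a contraction. Greedy routing also fails. Every edge attains the maximum in $\mathcal LP^*$, yet if $x_1$ and $x_2$ forward to each other, both have payoff zero. Nor can nodes with $e_i=0$ be discarded, as a footnote in [3] suggests, without changing the problem. If the edge between $x_1$ and $x_3$ is removed, $x_1$ can still obtain $\frac12$, but only through $x_2$.

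Lemma 1 needs no exception here. Start from an optimal policy with $x_2\to x_1\to x_3$, and switch $x_1$ to $x_2$. This traps the query, so $\Delta_1=-\frac12$ and $\alpha_{12}b_2=1$. Equation (3.2) correctly reads $0=0\cdot(-\frac12)$.

### 4.2 Comparison with Earlier Proofs

**1. Contraction.** The proof in [3] inverts a matrix, compares a fixed point with $P^*$ in both directions using infinite series, proves a contraction estimate, and applies Banach's theorem. We keep one direction of the comparison, as a plain induction, and replace the rest by Lemma 1.

**2. Greedy routing.** One can define $P^*$ as a supremum, route greedily with respect to it, and show that the largest shortfall is at most $\lambda$ times itself (compare [16]). For $\lambda<1$ this is the shortest proof we know, and we do not claim to be shorter in that special case. For arbitrary SQMs, Section 4.1 shows that its conclusion is false, and one of two further arguments is needed.

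(i) *Vanishing discount*: Multiply all response rates by $\beta<1$ and prove the theorem for each $\beta$. Extract a policy that is optimal along a sequence $\beta\uparrow1$, and prove that the payoffs converge [15, Chapter 7].

(ii) *Tie-breaking*: Prove that every node of positive optimal payoff can reach a correct answer along greedy edges. Select edges by distance in that subgraph, and prove that the resulting policy attains $P^*$ [2, Section 10.6].

Our proof uses no auxiliary models or subgraphs, and any maximizer of the total payoff works.

**3. Policy improvement.** This is the closest earlier proof [9, 4]. Its central step, that a profitable one-time switch is profitable permanently, is usually proved by iterating the new policy's recursion to a limit or by expanding a matrix inverse. Without discounting, one also shows that the switch creates no new set in which the process is trapped. See [1] for a treatment that covers two-player games. Lemma 1 removes both the iteration and the analysis of trapping sets.

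## 5. APPLICATIONS AND RELATED WORK

An SQM is a finite MDP with a reachability objective, so the existence of an optimal deterministic policy is a known fact even when $\lambda=1$ [2, 15]. Versions of the vanishing discount and tie-breaking techniques also appear in recent simplified proofs for more general games [11].

Lemma 1 has close relatives for discounted MDPs. Mansour and Singh [13, Lemma 3] deduce from the policy improvement theorem that policies differing at one state have comparable payoffs. Dadashi et al. [6] show by linear algebra that such payoffs lie on a monotone line segment, and Wu and De Loera [17] use the corresponding rank-one update in an algorithm. Equation (3.2) is a one-state form of the performance difference identity [10], multiplied through by the probability of not returning. That multiplication keeps it meaningful when the expected number of visits is infinite.

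Decomposing a route at its visits to one state is a standard device, used for example in Gimbert's inductive proof that stationary strategies suffice for a broad class of objectives [8]. In game-theoretic terms, (3.1) says that the total payoff is an ordinal potential on deterministic policies, and maximizing a potential to find an equilibrium is the method of Monderer and Shapley [14]. We claim only the combination of these ideas into the proof below, which we have not seen elsewhere.

## 6. CONCLUSIONS AND FUTURE WORK

The existence of a deterministic social policy in every SQM follows from a maximum over a finite set, a first-visit decomposition, and an induction on hops. The same steps show that stability against single nodes already implies stability against all coalitions.

The proof depends on there being only one copy of the query. Under the multicast routing considered in [3], several copies may reach the switching node, and the linear relation (3.1) need not hold. It would be interesting to find an equally simple replacement in that setting.

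## APPENDIX

**Proof of Lemma 1**

Start a query at $x_i$. Let $b_i$ be the probability that $x_k$ ever holds it, so that $b_k=1$. Let $u_i$ be the probability that it is answered correctly without $x_k$ ever holding it. Both numbers are the same under $\Pi$ and $\Pi'$, since the two policies act identically until $x_k$ holds the query. At that moment the process starts afresh from $x_k$, so

$$P_i=u_i+b_iP_k,\qquad P_{\Pi'}(i)=u_i+b_iP_{\Pi'}(k).$$

Subtracting gives (3.1). Equation (2.1) for $\Pi'$ at $x_k$ now reads

$$P_k+\Delta_k=C_k+\alpha_{kj}(P_j+b_j\Delta_k),$$

which rearranges to (3.2). □

**Proof of Theorem 1**

We show by induction on $t$ that, for every adaptive policy and every $i$, a query from $x_i$ is answered correctly by one of its first $t$ holders (counting repetitions) with probability at most $P_i$. For $t=0$ this says $P_i\ge0$. For the inductive step, let $q$ be the distribution of the first recipient. After the first hop the query again follows an adaptive policy, so the probability for $t+1$ holders is at most

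$$C_i+\sum_{j\in N_i}q_j\alpha_{ij}P_j\le(\mathcal LP)_i\le P_i.$$

A correct answer, if there is one, comes after finitely many hops. Hence $P^*(i)\le P_i$. If $P$ is itself a payoff vector, then also $P\le P^*$. □

**Proof of Theorem 2**

Write $P=P_{\Pi_0}$, and apply Lemma 1 to $\Pi_0$ with any $k$ and $j\in N_k$. The switched policy is deterministic, so maximality and (3.1) give

$$0\ge\sum_i\Delta_i=\Big(\sum_ib_i\Big)\Delta_k.$$

Since $\sum_ib_i\ge1$, we have $\Delta_k\le0$. Since $\alpha_{kj}b_j\le1$, equation (3.2) gives

$$C_k+\alpha_{kj}P_j\le P_k.$$

By (2.1), equality holds when $x_j$ is the neighbor that $x_k$ uses in $\Pi_0$. Thus $\mathcal LP=P$, and Theorem 1 gives $P=P^*$. No change of policy can then raise any node's payoff, so $\Pi_0$ is social. □

**Proof of Corollary 1**

A policy with payoff $P^*$ is social, and a social policy is Nash. If $\Pi$ is Nash, then $\Delta_k\le0$ for every switch in Lemma 1. Equation (3.2) gives $\mathcal LP_\Pi\le P_\Pi$, so $P_\Pi=P^*$ by Theorem 1. □

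**Proof of Corollary 2**

At each switch the left side of (3.2) is positive and $1-\alpha_{kj}b_j\ge0$, so $\Delta_k>0$. By (3.1), no payoff falls and the total strictly rises. No deterministic policy is therefore visited twice, and the procedure stops. At that point $\mathcal LP\le P$, so $P=P^*$ by Theorem 1, and the final policy is social. □
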